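\documentclass[reprint,aps,twocolumn]{revtex4-1}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,braket}

\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\Qt}{\cQ_\leftrightarrow}
\newcommand{\Pt}{\cP_\leftrightarrow}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\wt}{\widetilde}
\newcommand{\kb}[2]{|#1\rangle\!\langle#2|}
\newcommand{\fl}[1]{\lfloor#1\rfloor}
\DeclareMathOperator{\Tr}{Tr}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
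\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{fact}[theorem]{Fact}

\begin{document}
\title{The limits of resource-contextuality on $n$ input qubits}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

{\bf A change in a quantum channel can raise its one-way capacities and lower its two-way capacities. We determine how large effects of this kind can be for a given number $n$ of input qubits. The one- and two-way quantum and private capacities obey their natural order and the known bound $2\Pt\le n+\cQ$. We prove that every point of the resulting polytope is within four bits of the capacities of some channel. The same holds for the distillable entanglement and secret key of states in which the sender holds $n$ qubits. For channels, all points outside a boundary layer of constant width are attained exactly, even when the classical and entanglement-assisted capacities are prescribed too. The main ingredient is a channel, for each even $n$, with private capacity $n/2$ and two-way quantum capacity at most $2$. It answers, to within two bits, a question of Leung, Li, Smith and Smolin on privacy without coherence in the two-way setting. Our channels have $O(n^2)$ output qubits.}

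\section*{Introduction}

A quantum channel has a different capacity for each task and each set of free resources. Nema, Maity, Strelchuk and Elkouss~\cite{NMSE} showed that these capacities need not agree on which of two channels is the noisier. Along their families of qubit-input channels, the one-way quantum and private capacities $\cQ,\cP$ increase while the two-way capacities $\Qt,\Pt$ decrease. In their first example the gain is about $0.13$ bits and the loss about $0.06$ bits. All these channels have $\Pt=\Qt$, and the degradable ones also have $\cP=\cQ$.

How far can this be pushed? Which capacities can move against which others, and by how much? Both questions are answered once we know the set of values that the capacities can take together on an input of given size.

Some extreme points of this set are known. The $50\%$ erasure channel on $n$ qubits has $\cQ=\cP=0$ and $\Qt=n/2$~\cite{BDS}. Channels that apply a random unitary and then announce it separate assisted from unassisted capacities~\cite{BDSS,LWZG,SS}. Leung {\it et al.}~\cite{LLSS} proved that $2\cP\le n+\cQ$ and found a channel with $\cP=n/2$ and $\cQ\le1$. Their channel has $\Qt=n/2$, so its separation between privacy and coherence disappears under two-way communication. They asked how large the separation can be in that setting.

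Private states show that some separation survives~\cite{HHHO,BHHJS}; see~\cite{DBH} for recent examples and for constraints on their shields. For instance, the swap private bit of~\cite{HHHO} with shield dimension $d$ has logarithmic negativity $\log(1+1/d)$. With the best $d$, its tensor powers give a gap of about $0.226\,n$.

Extreme points alone would not determine the set, because capacities do not add or average when channels are combined. A channel with $\cP\approx n/2$ and $\cQ\approx0$, used together with a large enough $50\%$ erasure channel, has quantum capacity at least about $n/4$~\cite{SY}.

In this work we show that the largest two-way separation is $n/2-O(1)$. We then give a collection of extremal channels whose capacities stay under control in every combination. This determines the whole set up to a constant number of bits.

\section*{Results}

All systems are finite dimensional, logarithms are binary, and $\pi$ is the maximally mixed state. We write $\cI_a$ for the identity channel on $a$ qubits. The classical capacity is $\cC$, and the entanglement-assisted classical capacity is $\cC_E$. The two-way capacities allow adaptive protocols with unlimited public communication, and Eve holds the full environment of the channel. The standard facts that we use are listed in SI~\ref{si:facts}. They imply that every channel with $n$ input qubits satisfies
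\begin{equation}\label{eq:order}
0\le\cQ\le\cP\le\Pt,\qquad \cQ\le\Qt\le\Pt,
\end{equation}
and
\begin{equation}\label{eq:dim}
2\Pt\le n+\cQ .
\end{equation}
Prescribed values of $(\cQ,\cP,\Qt,\Pt)$ are denoted by $(q,p,q_2,p_2)$.

{\bf Maximal privacy without two-way coherence.--}
Our main building block is the \emph{slot channel} $\cS_{k,s}$, for integers $1\le k\le s$. Its input consists of $k$ key qubits and $s$ shield qubits. Its environment consists of $N<2s^2$ qubits, which we call slots. Each key value $x\in\{0,1\}^k$ is assigned a set $W_x$ of $s$ slots.

Controlled on $x$, the channel puts the shield into the slots $W_x$. It fills every other slot with half of a fresh Bell pair. Bob receives the key register and the other halves of these pairs, in order. The isometry is
\begin{equation}\label{eq:slot}
\ket{x,u}\mapsto 2^{\frac{s-N}{2}}\!\!\sum_{z:\;z|_{W_x}=u}\!\!\big|x,\,z|_{W_x^c}\big\rangle^{B}\ket{z}^{E},
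\end{equation}
where $z$ ranges over $\{0,1\}^N$. The sets $W_x$ are chosen in SI~\ref{si:slot} to have small overlaps. We abbreviate $\cS_k:=\cS_{k,k}$.

For a channel $\cB$ acting on qubits, its \emph{scrambled} version is
\begin{equation}
\wt\cB(\rho):=\EE_U\,\cB(U\rho U^\dagger)\otimes\kb UU ,
\end{equation}
where $U$ is a uniformly random Clifford unitary.

\begin{theorem}\label{thm:sep}
For $1\le k\le s$, the channels $\cS=\cS_{k,s}$ and $\wt\cS$ on $k+s$ input qubits satisfy
\begin{gather*}
\cP(\cS)=\cC(\cS)=\Pt(\cS)=\Pt(\wt\cS)=k,\\
\Qt(\cS),\ \Qt(\wt\cS)\le\log(1+3\cdot2^{k-s}),\\
\cC(\wt\cS)\le\log(1+2^{k-s}).
\end{gather*}
\end{theorem}

For $k=s=n/2$ this gives $\cP=n/2$ and $\Qt\le2$. On the other hand, \eqref{eq:order} and \eqref{eq:dim} give $\Pt-\Qt\le n/2$ for all channels. For even $n$, the largest separation asked for in~\cite{LLSS} therefore lies between $n/2-2$ and $n/2$.

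The scrambled channel is more extreme still. Taking $s-k=O(\log(1/\varepsilon))$, it can send at most $\varepsilon$ bits without assistance, and at most $\varepsilon$ qubits with two-way assistance. Yet public discussion extracts $n/2-O(\log(1/\varepsilon))$ perfectly secret bits from each use.

{\bf The joint range of the four capacities.--}
Inequalities \eqref{eq:order} and \eqref{eq:dim} turn out to be a complete list, up to a constant.

\begin{theorem}\label{thm:range}
Let the real numbers $(q,p,q_2,p_2)$ satisfy \eqref{eq:order} and \eqref{eq:dim}.

(a) There is a channel with $n$ input qubits whose capacities $\cQ,\cP,\Qt,\Pt$ each differ from these numbers by at most $4$.

(b) If also $q\ge3$ and $2p_2\le n+q-6$, there is a channel with $n$ input qubits whose capacities equal these numbers.

In both cases $O(n^2)$ output qubits suffice.
\end{theorem}

The one- and two-way distillable entanglement and key $(D_\to,K_\to,D_\leftrightarrow,K_\leftrightarrow)$ of a state in which Alice holds $n$ qubits also obey \eqref{eq:order} and \eqref{eq:dim}. Part (a) holds for them as well (SI~\ref{si:range}).

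{\bf The largest possible reversals.--}
We can now read off the size of noise resource-contextuality.

\begin{corollary}\label{cor:rev}
Let $X\le Y$ be two capacities ordered by \eqref{eq:order}. If $X$ rises by $u$ and $Y$ falls by $v$ between two channels with $n$ input qubits, then $u+v\le n/2$.

Conversely, let $u,v>0$ with $u+v\le(n-9)/2$, and pick one of the sets
\[
\{\cQ\},\quad\{\cQ,\cP\},\quad\{\cQ,\Qt\},\quad\{\cQ,\cP,\Qt\}.
\]
There is a piecewise continuous family $\{\cN_x\}_{x\in[0,1]}$ with $n$ input qubits in which the capacities in this set equal $3+ux$, and the others among the four equal $3+u+v-vx$.
\end{corollary}

The set $\{\cQ,\cP\}$ gives the pattern of~\cite{NMSE}. For that pattern, endpoints with a total of $1/2$ per qubit can already be found in their two-parameter family. The other three patterns need privacy and coherence to part ways.

Theorem~\ref{thm:range}(b) gives two further families. In the first, $\cP$ and $\Pt$ undergo the full reversal of the corollary while $\cQ=\Qt=3$ throughout. In the second, $\cP$ rises from $3$ to $(n-3)/2$ while $\Qt$ falls from $(n-3)/2$ to $3$. Here the total change is $n-9$, and more than $n$ is impossible since $|\cP-\Qt|\le n/2$.

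{\bf Classical messages and shared entanglement.--}
The remaining standard inequalities are
\begin{equation}\label{eq:six}
\begin{gathered}
\cP\le\cC,\qquad \cC\le n,\qquad \cC\le\cC_E,\\
2\Pt\le\cC_E,\qquad \cC_E\le n+\cQ .
\end{gathered}
\end{equation}

\begin{theorem}\label{thm:six}
Let the real numbers $(q,p,q_2,p_2,c,c_E)$ satisfy \eqref{eq:order} with $q\ge3$. Suppose that they satisfy each inequality in \eqref{eq:six} with a margin of at least $8$. Then they are exactly the capacities $(\cQ,\cP,\Qt,\Pt,\cC,\cC_E)$ of a channel with $n$ input qubits and $O(n^2)$ output qubits.
\end{theorem}

In particular, the joint range of the six capacities is within $O(1)$ bits of the polytope defined by \eqref{eq:order} and \eqref{eq:six}, uniformly in $n$.

\section*{Discussion}

None of $\cQ,\cP,\Qt,\Pt$ and $\cC$ has a known single-letter formula. Their joint range nevertheless has a short description. Any further inequality between these capacities, $\cC_E$ and the number of input qubits can only remove points within a constant distance of the boundary of our polytope. The disagreement about noise found in~\cite{NMSE} is thus as large as the elementary inequalities allow.

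Our construction draws on several earlier ideas. With two key values and disjoint sets of slots, the Choi state of \eqref{eq:slot} is the swap private bit of~\cite{HHHO}. Hiding a system among halves of entangled pairs is familiar from port-based teleportation~\cite{IH}. Scrambling to suppress unassisted capacities goes back to~\cite{BDSS,LWZG,SS}, and switches between channels were used in~\cite{ES}. What we add is a private state whose key is as long as Alice's shield and whose negativity is bounded. We also add one-way bounds that remain valid when this construction is combined with scrambled channels.

Lemma~3 of Rutkowski {\it et al.}~\cite{RSCH} asserts approximations of private states by states with positive partial transpose, with parameters that would also give a large two-way separation. We do not use it. As stated in the arXiv version, it takes all shield blocks equal and with flat spectrum. The private state is then a maximally entangled state of rank $d_k$ tensored with noise, and a mixture that gives it weight above $1/d_k$ has a negative partial transpose.

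Two questions remain open here. We have not determined the range inside the boundary layer, and in particular on the face $\cQ=0$. We also do not know the range when the output is restricted to $n$ qubits.

\section*{Methods}

{\bf Proof sketch of the separation.}
If Alice sends a key value with a maximally mixed shield, all of Eve's slots are maximally mixed, so the key is private. The coherence between two key values $x,y$ involves an exchange of $|W_x\setminus W_y|$ qubits between Alice's reference and Bob. Partial transposition shrinks the trace norm of this term by a factor $2^{-|W_x\setminus W_y|}$. A random linear code makes these factors sum to a constant over all $y$, which bounds $\Qt$. See SI~\ref{si:slot}.

{\bf Building blocks that can be combined.}
We need three more channels. The channel $\cT_k$ discards $k$ of its $2k$ input qubits. The channel $\cM_k$ measures $k$ qubits in the computational basis and outputs the result. The channel $\cL_k$ is the qubit version of the channel of~\cite{LLSS}. It has two $k$-qubit inputs $X$ and $A'$. It applies a random Clifford unitary $U$ to $A'$, then the phase $\ket{x,y}\mapsto(-1)^{x\cdot y}\ket{x,y}$, and outputs $X$ and the label $U$.

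\begin{table}[h]
\begin{tabular}{c|c|cccc}
block & input qubits & $\cQ$ & $\cP,\cC$ & $\Qt$ & $\Pt$\\ \hline
$\cI_k$ & $k$ & $k$ & $k$ & $k$ & $k$\\
$\cL_k$ & $2k$ & $1$ & $k$ & $k$ & $k$\\
$\cS_k$ & $2k$ & $2$ & $k$ & $2$ & $k$\\
$\wt\cT_k$ & $2k$ & $1$ & $1$ & $k$ & $k$\\
$\wt\cS_k$ & $2k$ & $1$ & $1$ & $2$ & $k$\\
$\wt\cM_k$ & $k$ & $1$ & $1$ & $0$ & $0$
\end{tabular}
\caption{Upper bounds on capacities. They add over arbitrary tensor products of blocks, and the entries written as $k$ are achievable (Proposition~\ref{prop:table}).}
\label{tab}
\end{table}

The delicate column of Table~\ref{tab} is that of $\cQ$. The slot channel has small quantum capacity because of its negativity, whereas $\wt\cT_k$ and $\cL_k$ have small quantum capacity because of their randomness. Channels that are useless for different reasons can activate each other~\cite{SY}. We exclude this by showing that both mechanisms bound the same R\'enyi-2 conditional entropy. See SI~\ref{si:oneway}.

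{\bf Proof sketch of the joint range.}
Tensor products of blocks give Theorem~\ref{thm:range}(a). For exact values we let Alice choose between four branches, each of which fixes one capacity. Fractional parts are supplied by the qubit channel
\begin{equation}\label{eq:G}
\cG_\lambda:=\lambda\,\cI_1\oplus(1-\lambda)\,\cM_1 ,
\end{equation}
in which Bob is told which term acted. Up to an output unitary, this is the channel $\cN_{1-\lambda,\,1/2}$ of~\cite{NMSE}. Two further branches adjust $\cC$ and $\cC_E$ without changing the other four capacities. See SI~\ref{si:range} and \ref{si:six}.

\onecolumngrid
\newpage
\appendix
\begin{center}{\Large Supplemental Information}\end{center}

\section{Standard facts and necessity of the inequalities}\label{si:facts}

Let $I(R\rangle B):=H(B)-H(RB)$. We write $I_c(\cN)$ for its maximum over all states of a reference $R$ and the input of $\cN$. We write $\chi(\cN)$ and $\cP^{(1)}(\cN)$ for the maxima of $I(X;B)$ and $I(X;B)-I(X;E)$ over input ensembles labelled by $X$.

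\begin{fact}[\cite{Wilde,BSST,LS}]\label{f:formulas}
The capacities $\cQ$, $\cP$ and $\cC$ are the limits of $I_c(\cN^{\otimes t})/t$, $\cP^{(1)}(\cN^{\otimes t})/t$ and $\chi(\cN^{\otimes t})/t$. The capacity $\cC_E$ is the maximum of $I(R;B)$ over inputs, and a pure input attains it. Both $\cC$ and $\cC_E$ are continuous in the channel.
\end{fact}

\begin{fact}[Squashed entanglement bound~\cite{TGW,Sq}]\label{f:sq}
For channels, $\Pt\le\frac12\cC_E$. For states, $K_\leftrightarrow\le\frac12I(A;B)$.
\end{fact}

\begin{fact}[\cite{DW}]\label{f:dw}
For states, $D_\to\ge I(A\rangle B)$. Moreover, $D_\to$ is the regularized maximum of the average coherent information after an instrument of Alice. The rate $K_\to$ is the regularized maximum of $I(X;B|T)-I(X;E|T)$, where $X,T$ are obtained by measuring Alice's system.
\end{fact}

\begin{fact}[\cite{HHHO,WTB}]\label{f:test}
The capacity $\Qt$ (respectively $\Pt$) is the best rate at which channel uses interleaved with local operations and classical communication (LOCC) produce approximate maximally entangled (respectively private) states. For each private state with $K$ key values there is a projector $\Pi$ that accepts it with certainty and has $\Tr\Pi\sigma\le1/K$ for all separable states $\sigma$.
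\end{fact}

\begin{fact}[\cite{MDSFT}]\label{f:renyi}
If $\rho$ is a state supported within the support of $\sigma\ge0$, then $D(\rho\|\sigma)\le\log\|\sigma^{-1/4}\rho\,\sigma^{-1/4}\|_2^2$.
\end{fact}

Inverses are always taken on the support. Inequalities \eqref{eq:order} and the first three in \eqref{eq:six} are standard. The fourth is Fact~\ref{f:sq}. The fifth holds because a pure input has $I(R;B)=H(R)+I(R\rangle B)\le n+\cQ$. The last two together give \eqref{eq:dim}. For states, the analogue of \eqref{eq:order} is immediate, and $2K_\leftrightarrow\le H(A)+I(A\rangle B)\le n+D_\to$.

\section{Upper bounds on the two-way capacities}\label{si:twoway}

Let $\Theta$ be the transposition map, and let $\Gamma$ denote partial transposition. Define
\[
\nu(\cN):=\|\Theta\circ\cN\|_\diamond ,
\]
and let $\mu(\cN)$ be the least $\mu$ such that $\mu\cE-\cN$ is completely positive for some entanglement-breaking channel $\cE$. We will use the following properties.
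\begin{itemize}
\item Both quantities are submultiplicative under tensor products. For $\nu$ this is a property of the diamond norm~\cite{Watrous}.
\item Both equal $1$ if the output is classical or trivial.
\item Both are at most $2^k$ if the output has $k$ qubits. For $\nu$, use $\|\Theta\|_\diamond=2^k$. For $\mu$, note that complete dephasing $\Delta$ is the uniform average of $2^k$ unitary conjugations, one of which is the identity. Hence $2^k\Delta\circ\cN-\cN$ is completely positive.
\item A bound on either quantity that holds for every channel $\cN_U$ holds for $\EE_U\,\cN_U\otimes\kb UU$. In particular, scrambling increases neither.
\end{itemize}

It is known that $\Qt\le\log\nu$~\cite{MRW} and $\Pt\le\log\mu$~\cite{CMH}. We need a version in which the logarithms are averaged. The argument follows those papers and~\cite{Neg}.

\begin{lemma}\label{lem:twoway}
Suppose that $\cN$ measures one input register in a basis, obtaining $b$, and draws $f$ with probability $w(f|b)$. It then applies a channel $\cN_{b,f}$ to the remaining input, and gives Bob the result together with $b$ and $f$. Then
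\[
\Qt(\cN)\le\max_b\sum_fw(f|b)\log\nu(\cN_{b,f}),\qquad
\Pt(\cN)\le\max_b\sum_fw(f|b)\log\mu(\cN_{b,f}).
\]
\end{lemma}

\begin{proof}
For a state $\rho$ of the two laboratories, put $g(\rho):=\|\rho^\Gamma\|_1$ in the first case. In the second case put $g(\rho):=\min\{\Tr S: S\ge\rho,\ S\text{ separable}\}$. In both cases $g\ge1$, with equality on separable states, and LOCC channels do not increase $g$~\cite{Neg}.

If Alice measures a register in a basis, the conditional states satisfy $\sum_b\Pr(b)\,g(\rho_b)\le g(\rho)$. In the first case this holds because pinching contracts the trace norm. In the second it holds because $\sum_b\Tr\bra bS\ket b=\Tr S$.

If Alice sends a system through a channel $\cN'$, then $g$ grows by a factor of at most $\nu(\cN')$ or $\mu(\cN')$, respectively. In the first case, transposing all of Bob's systems gives $\cN'(\rho)^\Gamma=(\Theta\circ\cN')(\rho^\Gamma)$. In the second, $\cN'(\rho)\le\mu(\cN')\,\cE(S)$, and $\cE(S)$ is separable.

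Now take a protocol with $t$ channel uses. At each stage write its state as $\sum_h\Pr(h)\rho_h$, where $h$ lists the pairs $(b,f)$ that have occurred. The quantity $\sum_h\Pr(h)\log g(\rho_h)$ starts at zero and does not increase under LOCC. By the last two paragraphs and concavity of the logarithm, one channel use increases it by at most the claimed bound, which we call $r$.

Suppose that the final state is within trace distance $\varepsilon<1/2$ of a target with Schmidt rank, or number of key values, $K\ge2$. Let $\Pi$ be the maximally entangled projector, for which $\|\Pi^\Gamma\|_\infty=1/K$, or the projector of Fact~\ref{f:test}. In both cases $\Tr\Pi\rho_h\le g(\rho_h)/K$. By Markov's inequality, $\Tr\Pi\rho_h\ge1/2$ with probability at least $1-2\varepsilon$. Hence $(1-2\varepsilon)(\log K-1)\le tr$, which proves the lemma.
\end{proof}

\section{The slot channel and its partial transpose}\label{si:slot}

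Let $L=2^\ell$ be the least power of two with $L\ge s$. Label the slots by $\{1,\dots,s\}\times\mathbb F_2^\ell$, so that $N=sL<2s^2$. Given linear maps $G_1,\dots,G_s:\mathbb F_2^k\to\mathbb F_2^\ell$, put
\[
W_x:=\{(j,G_jx):1\le j\le s\},\qquad h(x):=\#\{j:G_jx\ne0\}.
\]
Then $|W_x\setminus W_y|=h(x+y)$. If the maps are independent and uniformly random, then for $x\neq0$
\[
\EE\,2^{-h(x)}=\Big(\frac1L+\frac{L-1}{2L}\Big)^s=2^{-s}\Big(1+\frac1L\Big)^s<3\cdot2^{-s}.
\]
We may therefore fix maps for which
\begin{equation}\label{eq:code}
\sum_y2^{-|W_x\setminus W_y|}\le1+3\cdot2^{k-s}\qquad\text{for every }x .
\end{equation}
Together with \eqref{eq:slot}, this defines $\cS_{k,s}$.

Its output has $k+N-s$ qubits. Writing $\rho^{xx}=\bra x\rho\ket x$ for the diagonal blocks in the key, its complementary channel is
\begin{equation}\label{eq:env}
\rho\mapsto\sum_x(\rho^{xx})^{W_x}\otimes\pi^{W_x^c}.
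\end{equation}

We call a channel $\cB$ from qubits to a system $F$ \emph{balanced} if $\cB(\pi)=\pi$ and
\[
\gamma(\cB):=|F|\Tr\omega_\cB^2\le1,
\]
where $\omega_\cB$ is its normalized Choi state. The channels $\cT_k$ and $\cM_k$ are balanced with $\gamma=1$.

\begin{lemma}\label{lem:slot}
The channel $\cS=\cS_{k,s}$ is balanced with $\gamma(\cS)=2^{k-s}$. It satisfies $\mu(\cS)\le2^k$ and $\nu(\cS)\le1+3\cdot2^{k-s}$.
\end{lemma}

\begin{proof}
Let $\Delta$ dephase the $k$ key qubits of the output. Then $\Delta\circ\cS(\rho)=\sum_x\Tr(\rho^{xx})\kb xx\otimes\pi$, which is entanglement breaking. As in SI~\ref{si:twoway}, $2^k\Delta\circ\cS-\cS$ is completely positive, so $\mu\le2^k$.

The input $\pi$ gives the output $\pi$. By \eqref{eq:env} it also leaves the environment maximally mixed. The environment purifies the Choi state, so $\Tr\omega_\cS^2=2^{-N}$ and $\gamma=2^{k+N-s}2^{-N}=2^{k-s}$.

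By \eqref{eq:slot}, the unnormalized Choi operator is $J=\sum_{x,y}\kb{x,x}{y,y}\otimes J_{xy}$, where
\[
J_{xy}=2^{s-N}\sum_{z\in\{0,1\}^N}\kb{z|_{W_x}}{z|_{W_y}}\otimes\kb{z|_{W_x^c}}{z|_{W_y^c}} .
\]
The first factor belongs to the reference and the second to Bob.

Fix $x,y$ and let $h=|W_x\setminus W_y|$. Split $z$ into its part $z_0$ on $W_x\cap W_y$, its parts $z_1$ on $W_x\setminus W_y$ and $z_2$ on $W_y\setminus W_x$, and the remainder $z_3$. These have $s-h$, $h$, $h$ and $N-s-h$ bits. Up to local permutations of qubits on the left and on the right, the summand is $\kb{z_0,z_1}{z_0,z_2}\otimes\kb{z_2,z_3}{z_1,z_3}$. Transposing Bob's factor gives
\[
J_{xy}^\Gamma=2^{s-N}(P_1\otimes P_2)\big(I_{z_0}\otimes\kb\Omega\Omega\otimes I_{z_3}\big)(P_3\otimes P_4),
\qquad\ket\Omega=\sum_{z_1\in\{0,1\}^h}\ket{z_1,z_1},
\]
where the $P_i$ are permutation unitaries and $\ket\Omega$ is shared between the reference and Bob. The middle operator is positive, so
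\[
\Tr_B\sqrt{J_{xy}^\Gamma(J_{xy}^\Gamma)^\dagger}=2^{s-N}\,2^{N-s-h}\,I=2^{-h}I .
\]

Since $J^\Gamma=\sum_{x,y}\kb{x,y}{y,x}\otimes J_{xy}^\Gamma$, its square is block diagonal, with block $J_{xy}^\Gamma(J_{xy}^\Gamma)^\dagger$ at position $(x,y)$. Therefore
\[
\Tr_B|J^\Gamma|=\sum_x\Big(\sum_y2^{-|W_x\setminus W_y|}\Big)\kb xx\otimes I\le(1+3\cdot2^{k-s})\,I
\]
by \eqref{eq:code}.

The diamond norm of a Hermiticity-preserving map is attained on a pure state~\cite{Watrous}. On a pure state, $\Theta\circ\cS$ outputs $MJ^\Gamma M^\dagger$ for some operator $M$ on the reference with $\|M\|_2=1$. Finally,
\[
\|MJ^\Gamma M^\dagger\|_1\le\Tr\big(M|J^\Gamma|M^\dagger\big)\le\big\|\Tr_B|J^\Gamma|\big\|_\infty .\qedhere
\]
\end{proof}

\section{Upper bounds on the one-way capacities of products}\label{si:oneway}

A subscript on an operator lists the systems that remain after a partial trace. The first lemma is a second-moment estimate of the kind used in decoupling~\cite{DBWR}. We include its proof.

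\begin{lemma}\label{lem:moment}
Let $A$ consist of qubits, let $d=|A|$, and let $Y$ be any operator on $RA$. Let $U$ be a uniformly random Clifford unitary on $A$.

(i) If $\cB:A\to F$ is balanced, then $|F|\,\EE_U\|\cB(UYU^\dagger)\|_2^2\le\|Y_R\|_2^2+\gamma(\cB)\|Y\|_2^2$.

(ii) If $P\ne I$ is a Pauli operator on $A$, then $\EE_U\|\Tr_A(U^\dagger PUY)\|_2^2\le\frac d{d^2-1}\|Y\|_2^2$.
\end{lemma}

\begin{proof}
Expand $Y=\sum_PY_P\otimes\hat P$ in the orthonormal basis $\hat P=P/\sqrt d$ of Hermitian Pauli operators. Then $\Tr_A(PY)=\sqrt d\,Y_P$ and $\sum_P\|Y_P\|_2^2=\|Y\|_2^2$. Conjugation by $U$ maps any $P\neq I$ to a uniformly random non-identity Pauli operator, up to sign. This gives (ii).

For (i), put $m(P,P'):=\EE_U\Tr[\cB(U\hat PU^\dagger)\cB(U\hat P'U^\dagger)]$, so that
\[
\EE_U\|\cB(UYU^\dagger)\|_2^2=\sum_{P,P'}\Tr(Y_P^\dagger Y_{P'})\,m(P,P').
\]
If $P\ne P'$, multiply $U$ on the right by a Pauli operator that anticommutes with exactly one of them. This shows $m(P,P')=0$. Since $\cB(\pi)=\pi$, we have $m(I,I)=d/|F|$, and this term contributes $\|Y_R\|_2^2/|F|$. Since $\sum_P\|\cB(\hat P)\|_2^2=d^2\Tr\omega_\cB^2$, for $P\neq I$ we have
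\[
m(P,P)=\frac{d^2\gamma(\cB)-d}{(d^2-1)|F|}\le\frac{\gamma(\cB)}{|F|}.\qedhere
\]
\end{proof}

The next lemma connects second moments to negativity.

\begin{lemma}\label{lem:neg}
Every operator $\omega\ge0$ on $RD$ satisfies $\|\omega_D^{-1/4}\omega\,\omega_D^{-1/4}\|_2^2\le\|\omega^\Gamma\|_1$.
\end{lemma}

\begin{proof}
The right side does not depend on which system is transposed, so we transpose $R$. The maps $M\mapsto\Tr(M)I\pm M^T$ are completely positive, because their Choi operators are the identity plus or minus the swap. Hence $-I\otimes\omega_D\le\omega^\Gamma\le I\otimes\omega_D$. Partial transposition preserves the $2$-norm, so the left side of the claim equals
\[
\Tr\big[\omega^\Gamma\,\omega_D^{-1/2}\omega^\Gamma\omega_D^{-1/2}\big]
\le\|\omega^\Gamma\|_1\,\|\omega_D^{-1/2}\omega^\Gamma\omega_D^{-1/2}\|_\infty\le\|\omega^\Gamma\|_1 .\qedhere
\]
\end{proof}

\begin{proposition}\label{prop:oneway}
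Let $\cV$ be a channel, let $\cB_1,\dots,\cB_r$ be balanced, and put
\[
\cU=\cV\otimes\wt\cB_1\otimes\dots\otimes\wt\cB_r\otimes\cL_{m_1}\otimes\dots\otimes\cL_{m_l},\qquad
\delta=\sum_{j=1}^r\log\big(1+\gamma(\cB_j)\big).
\]

(i) For every $\cV$, $\;I_c(\cU)\le\log\nu(\cV)+\delta+l$.

(ii) If $\cV=\cI_a\otimes\bigotimes_i\cS_{k_i,s_i}$, then $\chi(\cU)\le a+\sum_ik_i+\sum_jm_j+\delta$.
\end{proposition}

\begin{proof}
Let $D$ be the output of $\cV$. Let $A_j$ be the input of $\cB_j$, and let $F$ be the joint output of all the $\cB_j$. Let $X_j,A'_j$ be the inputs of $\cL_{m_j}$, and put $X=X_1\cdots X_l$. For $S\subseteq\{1,\dots,r\}$ write $A_S=\bigotimes_{j\in S}A_j$ and $\gamma_S=\prod_{j\in S}\gamma(\cB_j)$, so that $\sum_S\gamma_S=2^\delta$.

The Clifford labels are classical and independent of the input. The coherent and Holevo informations are therefore averages over the list $U$ of all labels.

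(i) Take any input with reference $R$, and let $\omega$ be the state after $\cV$ alone has acted. Write $\omega^{xy}=\bra x\omega\ket y$ for its blocks with respect to $X$. Define
\[
w_x=\Tr\omega^{xx},\qquad\sigma=\sum_x\kb xx\otimes\omega^{xx}_D,\qquad Y=\sigma^{-1/4}\omega\,\sigma^{-1/4}.
\]
Let $\Lambda_U$ denote the remaining channels with the labels fixed. It does not act on $D$, and it uses $X$ only as a control. Hence it commutes with left and right multiplication by functions of $\sigma$. In particular, $\Lambda_U(\omega)$ is supported within the support of $I_R\otimes\sigma\otimes\pi_F$.

For every state $\tau_B$ one has $I(R\rangle B)_\rho\le D(\rho\|I_R\otimes\tau_B)$. We take $\tau=\sigma\otimes\pi_F$. Fact~\ref{f:renyi} and concavity of the logarithm give
\begin{equation}\label{eq:ic}
\EE_U\,I(R\rangle XDF)\le\log\Big(|F|\;\EE_U\|\Lambda_U(Y)\|_2^2\Big).
\end{equation}

The squared $2$-norm is a sum over the blocks $(x,y)$. On such a block, $\cL_{m_j}$ with label $U_j$ acts as
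\[
M\mapsto\Tr_{A'_j}\big(U_j^\dagger Z^{x_j+y_j}U_j\,M\big),
\]
where $Z^u$ is the product of Pauli $Z$ operators specified by the string $u$. If $x_j=y_j$, this is a partial trace. Otherwise Lemma~\ref{lem:moment}(ii) applies. Put
\[
T=T(x,y)=\{j:x_j\ne y_j\},\qquad \kappa(x,y)=\prod_{j\in T}\frac{2^{m_j}}{4^{m_j}-1}.
\]
The labels are independent, so we can apply Lemma~\ref{lem:moment} to one factor at a time. We obtain
\begin{equation}\label{eq:expand}
|F|\;\EE_U\|\Lambda_U(Y)\|_2^2\le\sum_S\gamma_S\sum_{x,y}\kappa(x,y)\,\big\|Y^{xy}_{RA_SA'_TD}\big\|_2^2 .
\end{equation}

Fix one term, and let $R'=RA_SA'_T$. The operator $Y_{XR'D}$ is positive, so $Y^{xy}_{R'D}=(Y^{xx}_{R'D})^{1/2}M(Y^{yy}_{R'D})^{1/2}$ for some $M$ with $\|M\|_\infty\le1$. Then
\[
\|Y^{xy}_{R'D}\|_2^2\overset{a}{\le}\|Y^{xx}_{R'D}\|_2\|Y^{yy}_{R'D}\|_2
\overset{b}{\le}\sqrt{\|(\omega^{xx}_{R'D})^\Gamma\|_1\|(\omega^{yy}_{R'D})^\Gamma\|_1}
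\overset{c}{\le}\nu(\cV)\sqrt{w_xw_y}.
\]
Here (a) is H\"older's inequality and (b) is Lemma~\ref{lem:neg}. Step (c) holds because $\omega^{xx}_{R'D}$ is the output of $\cV$ on a positive operator of trace $w_x$.

The matrix $\kappa$ is symmetric, and its row sums are $\prod_j\big(1+2^{m_j}/(2^{m_j}+1)\big)\le2^l$. Using $\sqrt{w_xw_y}\le(w_x+w_y)/2$, we get $\sum_{x,y}\kappa(x,y)\sqrt{w_xw_y}\le2^l$. So \eqref{eq:expand} is at most $2^{\delta+l}\nu(\cV)$, and \eqref{eq:ic} gives (i).

(ii) With its label fixed, $\cL_{m_j}$ is a channel into $m_j$ qubits. We can absorb it into the input ensemble and replace it by $\cI_{m_j}$. It therefore suffices to treat $l=0$.

The Holevo information is at most the average relative entropy of the outputs to any fixed state. For each input, Fact~\ref{f:renyi} and Lemma~\ref{lem:moment}(i) give
\[
\EE_U\,D\big(\Lambda_U(\omega)\,\|\,\pi_D\otimes\pi_F\big)\le\log\Big(|D|\sum_S\gamma_S\Tr\omega_{A_SD}^2\Big).
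\]

We claim that $\Tr\omega_{R'D}^2\le2^{-\sum_i(N_i-s_i)}$ for every output of $\cV$ with any reference $R'$, where $N_i$ is the number of slots of the $i$th factor. By convexity we may take the input to be pure. The purity then equals that of the environment. By \eqref{eq:env}, the state of the environment is a mixture of states that each have a maximally mixed tensor factor on $\sum_i(N_i-s_i)$ qubits. This bounds its largest eigenvalue and proves the claim.

Since $\log|D|=a+\sum_i(k_i+N_i-s_i)$, part (ii) follows.
\end{proof}

\section{Capacities of the building blocks}\label{si:blocks}

We first record how to undo scrambling. Alice sends half of a maximally entangled state through $\wt\cB$, and Bob announces $U$. Alice applies $\overline U$ to her half. Alice, Bob and Eve now hold a purification of the Choi state of $\cB$, together with an independent public label.

\begin{proof}[Proof of Theorem~\ref{thm:sep}]
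On the input $\kb xx\otimes\pi$, Bob reads $x$ from the output of $\cS$. By \eqref{eq:env}, Eve's state is $\pi$ for every $x$. Hence $\cP(\cS)\ge k$. For the same reason, measuring the two key registers of the Choi state gives $k$ perfectly secret bits. Undoing the scrambling then gives $\Pt(\wt\cS)\ge k$.

Lemmas~\ref{lem:twoway} and \ref{lem:slot} give the upper bounds on $\Qt$ and $\Pt$ for both channels. Proposition~\ref{prop:oneway}(ii) gives $\chi(\cS^{\otimes t})\le tk$ and $\chi(\wt\cS^{\otimes t})\le t\log(1+2^{k-s})$ for all $t$.
\end{proof}

\begin{proposition}\label{prop:table}
Let $\cW$ be a tensor product of blocks from Table~\ref{tab}. Then $I_c(\cW)$, $\chi(\cW)$, $\log\nu(\cW)$ and $\log\mu(\cW)$ are at most the sums of the entries in the four capacity columns, respectively.

Each of $\cQ,\cP,\Qt,\Pt$ is at most the sum of its column, and at least the sum of those entries in the column that are written as $k$. The same bounds hold for $D_\to,K_\to,D_\leftrightarrow,K_\leftrightarrow$ of the Choi state of $\cW$.
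\end{proposition}

\begin{proof}
The bounds on $\nu$ and $\mu$ follow from Lemma~\ref{lem:slot} and the properties listed in SI~\ref{si:twoway}. The bounds on $I_c$ and $\chi$ follow from Proposition~\ref{prop:oneway}, with $\cV$ the product of the identity and unscrambled slot channels. They apply to $\cW^{\otimes t}$ as well. Fact~\ref{f:formulas} and Lemma~\ref{lem:twoway} then bound the capacities.

On copies of a Choi state, each outcome of an operation of Alice prepares an input for the channel. So Fact~\ref{f:dw} gives $D_\to\le\cQ(\cW)$ and $K_\to\le\cC(\cW)$. Also $D_\leftrightarrow\le\Qt(\cW)$ and $K_\leftrightarrow\le\Pt(\cW)$, since the channel can distribute its Choi state.

For the lower bounds, treat each block separately. The identity is clear, and $\cS_k$ and $\wt\cS_k$ were handled above. Undoing the scrambling of $\wt\cT_k$ leaves $k$ Bell pairs.

For $\cL_k$ we recall the argument of~\cite{LLSS}. If $A'$ is maximally mixed, Eve's state does not depend on the basis state of $X$. This gives $k$ private bits, both for the channel and for its Choi state. To obtain entanglement from the Choi state, Bob announces $U$. Alice applies $\overline U$ to her reference for $A'$ and measures it in the computational basis. Given her result $y$, the parties share $k$ Bell pairs up to the known operator $Z^y$.
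\end{proof}

\section{Proof of the joint range of the one-way and two-way capacities}\label{si:range}

\subsection{All points up to four bits, for channels and states}

\begin{proof}[Proof of Theorem~\ref{thm:range}(a)]
Replace the four numbers by their integer parts. This preserves \eqref{eq:order}. It also preserves \eqref{eq:dim}, because the integer $2\fl{p_2}-\fl q$ is less than $2p_2-q+1\le n+1$.

With $m=\min\{p,q_2\}$ and $m'=\max\{p,q_2\}$, take
\[
\cW=\cI_q\otimes\cL_{m-q}\otimes\cS_{p-m}\otimes\wt\cT_{q_2-m}\otimes\wt\cS_{p_2-m'} .
\]
Factors with index zero are omitted, so at most one of the third and fourth factors is present. The input has $2p_2-q\le n$ qubits, and we pad it with qubits that are discarded. Proposition~\ref{prop:table} gives
\[
q\le\cQ\le q+4,\qquad p\le\cP\le p+2,\qquad q_2\le\Qt\le q_2+4,\qquad\Pt=p_2 .
\]
Each capacity is thus within $4$ of the original real number. The same bounds hold for the four distillation rates of the Choi state.

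A Clifford label on at most $n$ qubits has $O(n^2)$ bits, and a slot channel on at most $n$ qubits has $O(n^2)$ output qubits. This bounds the output size, here and in the constructions below.
\end{proof}

\subsection{Exact values}

\begin{proof}[Proof of Theorem~\ref{thm:range}(b)]
Put $a=\fl q-3\ge0$ and $(v_1,v_2,v_3,v_4)=(q,p,q_2,p_2)$. For $b=1,\dots,4$ let $k_b=\fl{v_b}-a\ge3$ and $\lambda_b=v_b-\fl{v_b}$, so that $v_b=a+\lambda_b+k_b$. Define the branches
\[
\cN_b=\cI_a\otimes\cG_{\lambda_b}\otimes\cW_b,\qquad
(\cW_1,\cW_2,\cW_3,\cW_4)=(\cI_{k_1},\,\cS_{k_2},\,\wt\cT_{k_3},\,\wt\cS_{k_4}).
\]
The number of input qubits of each branch is at most
\begin{equation}\label{eq:size}
a+1+2k_4=2\fl{p_2}-\fl q+4<2p_2-q+5 .
\end{equation}
By assumption this integer is at most $n-2$.

The channel $\cN$ measures its first two qubits to obtain $b$. It applies $\cN_b$ to as many of the other qubits as needed and discards the rest. Bob receives $b$ and the output of the branch.

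\emph{Achievability.} Alice may fix $b$, set the unused qubits to $\ket0$, and code for the three factors separately. The input $\pi$ has coherent information $\lambda$ for $\cG_\lambda$, so all four capacities of $\cG_\lambda$ are at least $\lambda$. By Proposition~\ref{prop:table}, branch $b$ shows that the $b$th capacity is at least $v_b$.

\emph{Converse.} For each branch, add $a+\lambda_b$ to the row of $\cW_b$ in Table~\ref{tab}. The result is
\begin{equation}\label{eq:array}
\begin{array}{c|cccc}
b & \cQ & \cP & \Qt & \Pt\\ \hline
1 & q & q & q & q\\
2 & a+\lambda_2+2 & p & a+\lambda_2+2 & p\\
3 & a+\lambda_3+1 & a+\lambda_3+1 & q_2 & q_2\\
4 & a+\lambda_4+1 & a+\lambda_4+1 & a+\lambda_4+2 & p_2
\end{array}
\end{equation}
Since $a+\lambda_b+2<a+3\le q$, the column maxima are $q,p,q_2,p_2$. We show that each capacity is at most its column maximum.

For $\Qt$ and $\Pt$, apply Lemma~\ref{lem:twoway} with $f$ the flag of $\cG_{\lambda_b}$. That qubit contributes $1$ to $\log\nu$ and to $\log\mu$ with probability $\lambda_b$, and $0$ otherwise. The other factors are bounded by Proposition~\ref{prop:table}.

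For $\cQ$ and $\cP$, consider $t$ uses of $\cN$ with an arbitrary input. Let $Z$ record all branch choices, all flags of the channels $\cG$, and the outcomes of those $\cG$ that measured their qubit. This record is a classical part of Bob's output, so Eve has a copy. Let $B$ be the rest of his output.

Given $Z=z$, the qubits that were neither measured nor discarded pass through a tensor product $\cW_z$ of blocks. Hence
\begin{align*}
I(R\rangle BZ)&=\sum_z\Pr(z)\,I(R\rangle B)_z\le\sum_z\Pr(z)\,I_c(\cW_z),\\
I(X;BZ)-I(X;E)&\le I(X;BZ)-I(X;Z)=I(X;B|Z)\le\sum_z\Pr(z)\,\chi(\cW_z).
\end{align*}
Proposition~\ref{prop:table} bounds $I_c(\cW_z)$ and $\chi(\cW_z)$ by sums with one term for each use. Given that a use has branch $b$, its $\cG$ qubit is intact with probability $\lambda_b$, whatever the input. The conditional mean of its term is therefore the entry in row $b$ of \eqref{eq:array}. Thus $I_c(\cN^{\otimes t})\le tq$ and $\cP^{(1)}(\cN^{\otimes t})\le tp$, as required.
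\end{proof}

\subsection{The size of a reversal}

\begin{proof}[Proof of Corollary~\ref{cor:rev}]
By \eqref{eq:order} and \eqref{eq:dim}, every channel has $0\le Y-X\le\Pt-\cQ\le n/2$. The difference $Y-X$ drops by $u+v$, so $u+v\le n/2$.

The prescribed values satisfy \eqref{eq:order} for each of the four sets. They also satisfy $q\ge3$ and $2p_2-q\le3+2(u+v)\le n-6$. So Theorem~\ref{thm:range}(b) applies for each $x$. The integers $a,k_b$ in its proof change at finitely many values of $x$. Between these values only the $\lambda_b$ vary, and they do so continuously.
\end{proof}

\section{Adding the classical and entanglement-assisted capacities}\label{si:six}

\begin{proof}[Proof of Theorem~\ref{thm:six}]
Keep $a$ and the four branches above, and add
\[
\cN_5=\cM_{\lceil c\rceil},\qquad\cN_6=\cI_a\otimes\wt\cM_{\lceil c_E\rceil-2a}.
\]
The last index is positive because $c_E\ge2p_2+8$. We now use three qubits to select the branch, and let the two spare values repeat branch~1.

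Every branch fits into the remaining $n-3$ qubits. Branch~5 does because $c\le n-8$. Branch~6 uses $\lceil c_E\rceil-a<c_E-q+5\le n-3$ qubits. The first four fit by \eqref{eq:size} and $2p_2\le c_E$.

Call this channel $\cN^{1,1}$. For $\alpha,\beta\in[0,1]$, define $\cN^{\alpha,\beta}$ by processing its output as follows. The output of branch~5 is erased with probability $1-\alpha$, and that of branch~6 with probability $1-\beta$. The value of $b$ is kept.

\emph{The first four capacities do not depend on $\alpha,\beta$.} The lower bounds only use branches 1 to 4. By data processing, it suffices to prove the upper bounds for $\cN^{1,1}$. Repeat the converse in the proof of Theorem~\ref{thm:range}(b), now including the measurement outcomes of branch~5 in $Z$. The array \eqref{eq:array} gains the rows $(0,0,0,0)$ and $(a+1,a+1,a,a)$. Its column maxima are unchanged.

\emph{The classical capacity.} If $\alpha=1$, branch~5 gives $\cC\ge c$.

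If $\alpha=0$, the channel is a post-processing of a simpler one, in which branch~5 discards its input, branch~6 is never erased, and each $\cG_{\lambda_b}$ is replaced by $\cI_1$. Over $t$ uses of that channel, the branch choices carry at most $3t$ bits. Given these choices, Proposition~\ref{prop:table} bounds the Holevo information by $t(p+1)$. So $\cC\le p+4\le c$.

\emph{The entanglement-assisted capacity.} If $\beta=1$, a maximally entangled input to branch~6 has $I(R;B)=2a+(\lceil c_E\rceil-2a)$. So $\cC_E\ge c_E$.

If $\beta=0$, the chain rule bounds $\cC_E$ by $3$ plus the largest entanglement-assisted capacity of branches 1 to 5. Each of the first four has quantum capacity at most $q$. By \eqref{eq:size} and the last inequality in \eqref{eq:six}, it has $\cC_E<2p_2+5$. Branch~5 has $\cC_E\le\lceil c\rceil$. So $\cC_E\le\max\{2p_2+8,\,c+4\}\le c_E$.

\emph{Conclusion.} By Fact~\ref{f:formulas}, the map
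\[
(\alpha,\beta)\mapsto\big(\cC(\cN^{\alpha,\beta})-c,\ \cC_E(\cN^{\alpha,\beta})-c_E\big)
\]
is continuous on the unit square. Its first component is nonpositive for $\alpha=0$ and nonnegative for $\alpha=1$. Its second component behaves in the same way in $\beta$. By the Poincar\'e--Miranda theorem, such a map has a zero. The corresponding channel has all six prescribed capacities.
\end{proof}

Finally, let $n\ge32$ and let $\mathbf v$ be any point satisfying \eqref{eq:order} and \eqref{eq:six}. The point $\mathbf v_0=n(\frac14,\frac14,\frac14,\frac14,\frac12,1)$ has $q=n/4$ and satisfies \eqref{eq:six} with margins of at least $n/4$. Hence $(1-\frac{32}n)\mathbf v+\frac{32}n\mathbf v_0$ meets the hypotheses of Theorem~\ref{thm:six}. It differs from $\mathbf v$ by at most $32$ in each coordinate. For $n<32$ the whole polytope has bounded diameter. This proves the statement that follows Theorem~\ref{thm:six}.

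\end{document}
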